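# A short convergence proof for a three-dimensional subspace method based on conic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Pei, Wei and Yao proved that the gradients generated by their algorithm TSCG_Conic tend to zero when the objective function is continuously differentiable, bounded below, and has a Lipschitz continuous gradient on the initial level set. This paper gives a shorter proof under the same assumptions. The secant equation bounds the change of the gradient by two consecutive directional derivatives, and the periodic restart of the algorithm turns this bound into convergence. No upper bound on the curvature estimate or on the conic denominator is needed. One branch of the algorithm is imported from Li, Liu and Liu. We treat it directly under two explicit conditions, and otherwise by the published bounds that the original proof also quotes.

**Mathematics Subject Classification.** 90C30, 90C26.

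**Keywords.** Unconstrained optimization, subspace, conic model, restart, global convergence.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)$$

and iterations $x_{k+1}=x_k+\alpha_kd_k$, with search direction $d_k$ and stepsize $\alpha_k>0$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean.

Subspace minimization conjugate gradient methods go back to Yuan and Stoer [13], who minimized a quadratic model over $\mathrm{Span}\{g_{k+1},s_k\}$. Such a model needs an estimate $\rho_{k+1}$ of $g_{k+1}^TB_{k+1}g_{k+1}$, where $B_{k+1}$ approximates the Hessian. Dai and Kou [2] gave estimates of Barzilai–Borwein type, and Li *et al.* [6] worked with a three-dimensional subspace. Liu *et al.* [8] designed a different method that avoids $\rho_{k+1}$.

Davidon's conic model [4] was brought into this setting by Li, Liu and Liu [7] in dimension two and by Sun *et al.* [11] in dimension three. Wang, Pei, Wei and Yao [12] then proposed TSCG_Conic, which uses $\mathrm{Span}\{g_{k+1},s_k,y_k\}$ and switches between conic and quadratic models. Their main result [12, Thm. 4.6] is that $\|g_k\|\to0$ under Assumptions 4.1 and 4.2 below.

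Their proof is the only earlier one known to us. It verifies the two conditions

$$g_k^Td_k\le-\kappa_1\|g_k\|^2,\qquad \|d_k\|\le\kappa_2\|g_k\|,\tag{1.1}$$

with constants $\kappa_1,\kappa_2>0$, and then follows Zhang and Hager [14]. The verification takes several pages. It bounds $\rho_{k+1}$ from above, bounds the conic denominator from both sides, and estimates the cofactors of a $3\times3$ matrix term by term.

These estimates can be avoided. We work with the slope

$$p_k=-\frac{g_k^Td_k}{\|d_k\|}.$$

A conic direction is a positive multiple of a quadratic one, and the multiple does not affect $p_k$. For a subspace direction we show that $\|y_k\|$ is at most a constant times $p_k+p_{k+1}$. The line search forces $p_k\to0$. Finally, the algorithm restarts at least once in every $4n+1$ iterations, and $\|g_k\|=p_k$ at a restart. These facts give the theorem.

Several ingredients are known:

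- Square summability of the slopes is Zoutendijk's argument [16], adapted to a nonmonotone search as in [14].
- Periodic restarts are a classical way to obtain $\liminf\|g_k\|=0$ [9].
- Identity (4.4) below is Perry's conjugacy condition [10]; see also [3].
- Controlling eigenvalues by trace and determinant is familiar from quasi-Newton theory [1].
- Zhao, Liu and Liu [15] analysed a regularized direction as a multiple of the quadratic one, with the multiple kept in $[1/2,1]$.
- The elementary Hestenes–Stiefel bounds and the value of the determinant in (4.2) appear in [12]. We derive them again.

Our contribution is to use the conjugacy condition to carry the smallness of the gradient from one restart to the next.

Sections 2 and 3 describe the directions and the algorithm. Section 4 contains the proof, and Section 5 concludes.

## 2. The search directions of the two models

This section records the features of the directions in [12, Sect. 2] that we use. Fix $k$ and abbreviate $g=g_{k+1}\ne0$, $s=s_k$, $y=y_k$ and $\rho=\rho_{k+1}$.

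For $r\in\{2,3\}$, let $P$ consist of the first $r$ columns of $(g\ \ s\ \ y)$, and let $A$ be the leading $r\times r$ block of

$$\begin{pmatrix}\rho&g^Ty&\omega\\ g^Ty&s^Ty&\|y\|^2\\ \omega&\|y\|^2&\tau\end{pmatrix},\qquad \tau=h\|y\|^2,\qquad h=\zeta_k\frac{\|y\|^2}{s^Ty}.$$

Here $\zeta_k\in[1.2,1.75]$, while $\rho$ and $\omega$ depend on the model. Put

$$a=P^Tg,\qquad v=-PA^{-1}a.\tag{2.1}$$

The invertibility of $A$ is part of Lemma 4.3. Each of the four subspace directions is used only if

$$\ell_1\le\frac{s^Ty}{\|s\|^2}\le\frac{\|y\|^2}{s^Ty}\le\ell_2.\tag{2.2}$$

In terms of the positive parameters of [12], $\ell_1=\min\{\xi_1,\vartheta_1\}$ and $\ell_2=\max\{\xi_2,\vartheta_2\}$.

### 2.1. Conic model

With horizontal vector $b$, the conic direction is

$$d_{k+1}=\frac{v}{1+b^TPA^{-1}a}=\frac{\det A}{D}\,v,\qquad D=\det(A+ab^TP).\tag{2.3}$$

**Situation 1: $r=3$.** Only one entry of $A+ab^TP$ contains $\rho$, so $D$ is an affine function of $\rho$. The quantities $M_k$ and $N_k$ of [12] are its normalized slope and its zero:

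$$D=(s^Ty)\,\tau M_k(\rho-N_k).$$

The algorithm takes

$$\rho=\zeta_k\max\{K,N_k,n_k\},\qquad\text{where }K\ge\frac{\|y\|^2}{s^Ty}\|g\|^2.\tag{2.4}$$

It accepts the direction only if

$$M_k\ge\rho_0>0,\qquad \frac{\det A}{\rho\,(s^Ty)\,\tau}\ge\xi_5>0.\tag{2.5}$$

These are (2.13), (2.17) and (2.20) of [12]. The values of $b$, $\omega$ and $n_k$ will play no role. The maximum in (2.4) is positive and $\zeta_k\ge6/5$, so $\rho>N_k$. Hence

$$\rho\ge\frac65\,\frac{\|y\|^2}{s^Ty}\|g\|^2,\qquad D>0.\tag{2.6}$$

**Situation 2: $r=2$.** This branch is taken in [12] from [7], and its value of $\rho$ is not printed in [12]. Our proof covers it in two independent ways, either of which suffices.

(a) *Directly, for every $\rho$ satisfying (2.6).* By the argument just given, this includes the two-dimensional form of rule (2.4), with $N_k$ the zero of $D$ and the slope of $D$ tested to be positive. Nothing is then quoted from [7].

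(b) *By the published bounds.* Li, Liu and Liu [7] proved that their direction, whenever its acceptance tests hold, satisfies (1.1) with constants independent of $k$. This is how [12] handles the branch.

We have not been able to compare (a) with the text of [7], and we state (b) as it is quoted in [12]. We keep (b) so that the theorem does not depend on that comparison. It is not used for any other branch.

### 2.2. Quadratic model

Here

$$d_{k+1}=v,\qquad \rho=h\|g\|^2,\qquad \omega=h\,g^Ty.$$

Thus the first inequality of (2.6) holds again. The case $r=3$ is used only if

$$1-\frac{(g^Ty)^2}{\|g\|^2\|y\|^2}\ge\vartheta_3,\qquad\vartheta_3\in(0,1).\tag{2.7}$$

Both models have two fallback directions. One is $-g$. The other is the Hestenes–Stiefel (HS) direction [5],

$$d_{k+1}=-g+\frac{g^Ty}{s^Ty}\,s,$$

which is used only if

$$s^Ty\ge\vartheta_1\|s\|^2,\qquad |g^Ty|\,|g^Ts|\le\vartheta_5\,(s^Ty)\|g\|^2,\qquad\vartheta_5\in[0,1).\tag{2.8}$$

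## 3. The line search and the algorithm

### 3.1. Nonmonotone line search

For fixed $0<\delta<\sigma<1$, the stepsize satisfies

$$f_{k+1}\le C_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{3.1}$$

The reference values start from $C_0=f_0$ and obey

$$C_{k+1}=\begin{cases}f_{k+1}+\min\{1,\ 0.9(C_k-f_{k+1})\},&k<3,\\ C_k-(C_k-f_{k+1})/Q_{k+1},&k\ge3.\end{cases}\tag{3.2}$$

Here $Q_3=4$ and $Q_{k+1}=\eta_kQ_k+1$ for $k\ge3$. The weight $\eta_k$ equals $\eta=0.9999$ if $n$ divides $k$, and equals $1$ otherwise.

**Lemma 3.1.** *Let $H=n/(1-\eta)$. If $g_k^Td_k<0$, then*

$$f_{k+1}\le C_{k+1}\le C_k-\frac{C_k-f_{k+1}}{H}\le C_k.$$

*Proof.* For $3\le j\le n+2$ we have $Q_j\le n+3\le H$. Any $n$ consecutive indices contain a multiple of $n$, so $Q_{j+n}\le\eta Q_j+n$. Since $\eta H+n=H$, induction gives $1\le Q_j\le H$ for all $j\ge3$. The claim now follows from (3.2), because $f_{k+1}<C_k$ by (3.1) and $H\ge10$. □

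### 3.2. Algorithm

Every run of TSCG_Conic [12, Algorithm 1] has the following form.

1. Start with $d_0=-g_0$.
2. Choose $\alpha_k>0$ satisfying (3.1), and update $x_{k+1}$ and $C_{k+1}$.
3. If the last $4n$ directions were all subspace or HS directions, set $d_{k+1}=-g_{k+1}$. Otherwise take one of the directions of Section 2 whose tests hold.
4. Increase $k$ and return to step 2.

The algorithm has further rules for the trial stepsize, the choice among the directions and additional restarts. Our proof holds whatever these rules are. As usual, we disregard the stopping tolerance and consider an infinite run with $g_k\ne0$ for all $k$.

## 4. Theoretical results

### 4.1. Two properties of the directions

The assumptions are those of [12].

**Assumption 4.1.** *$f\in C^1(\mathbb R^n)$ and $\inf f>-\infty$.*

**Assumption 4.2.** *$\nabla f$ is Lipschitz continuous with constant $L>0$ on $\{x:f(x)\le f_0\}$.*

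Put $\varepsilon=\min\{\xi_5,\vartheta_3/6\}$ and $\lambda=\varepsilon\ell_1/27$.

**Lemma 4.3.** *For both quadratic directions, and for every conic direction of Section 2 satisfying (2.6), the matrix $A$ is positive definite and*

$$u^TAu\ge\lambda\|Pu\|^2\qquad\text{for all }u\in\mathbb R^r.\tag{4.1}$$

*Proof.* Let $P_i$ be the columns of $P$. By (2.2) and the lower bound on $\rho$ in (2.6), we have $A_{ii}\ge\ell_1\|P_i\|^2>0$. Scale $A$ to unit diagonal by setting $\hat A_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$. We first check that $\det\hat A\ge\varepsilon$.

If $r=2$, then $\det\hat A=1-(g^Ty)^2/(\rho\,s^Ty)\ge1/6$. For the conic model with $r=3$, the bound is the test (2.5). For the quadratic model with $r=3$, subtract $1/h$ times the third row of $A$ from the second. The second row becomes $(0,\ (1-1/\zeta_k)s^Ty,\ 0)$, so (2.7) gives

$$\det\hat A=\Big(1-\frac1{\zeta_k}\Big)\Big(1-\frac{(g^Ty)^2}{\|g\|^2\|y\|^2}\Big)\ge\frac{\vartheta_3}{6}.\tag{4.2}$$

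When $r=3$, the lower right $2\times2$ minor of $\hat A$ is $1-1/\zeta_k>0$. Thus in every case all trailing principal minors are positive, and $\hat A$ is positive definite. Its eigenvalues have sum $r\le3$ and product at least $\varepsilon$, so each is at least $\varepsilon/9$. Therefore

$$u^TAu\ge\frac\varepsilon9\sum_iA_{ii}u_i^2\ge\frac{\varepsilon\ell_1}{9}\sum_i\|u_iP_i\|^2\ge\lambda\|Pu\|^2.\qquad\square$$

The next lemma is the central step.

**Lemma 4.4.** *Under Assumptions 4.1 and 4.2, every $d_k$ is a descent direction, and there is a constant $\kappa\ge1$ such that*

$$\|g_{k+1}\|\le\|g_k\|+\kappa\,(p_k+p_{k+1})\qquad\text{for all }k.\tag{4.3}$$

*Proof.* The direction $d_0=-g_0$ is a descent direction. Suppose that $d_0,\dots,d_k$ are. By Lemma 3.1, $x_k$ and $x_{k+1}$ lie in the initial level set, so $\|y\|\le L\|s\|$.

**Case I: the directions of Lemma 4.3.** Let $u=-A^{-1}a$, so that $v=Pu$. The first entry of $a$ is $\|g\|^2$, so $u\ne0$ and $-g^Tv=u^TAu>0$. The direction $d_{k+1}$ is a positive multiple of $v$; in the conic case this follows from (2.3) and (2.6). Hence $d_{k+1}$ is a descent direction, and (4.1) gives

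$$p_{k+1}=\frac{u^TAu}{\|v\|}\ge\lambda\|v\|.$$

The second row of $A$ is $y^TP$. The second equation of the system $Au=-a$ therefore reads

$$y^Tv=-g^Ts.\tag{4.4}$$

Also $-g_k^Ts=p_k\|s\|$, and (2.2) gives $\|s\|\le\|y\|/\ell_1$. Thus

$$\frac{\|y\|^2}{\ell_2}\le s^Ty=g^Ts-g_k^Ts=-y^Tv+p_k\|s\|\le\|y\|\Big(\frac{p_{k+1}}\lambda+\frac{p_k}{\ell_1}\Big).$$

Since $\lambda\le\ell_1$, we obtain $\|g_{k+1}-g_k\|\le(\ell_2/\lambda)(p_k+p_{k+1})$, which implies (4.3).

**Case II: the remaining directions.** These satisfy (1.1). For $-g$ this is trivial, and for a two-dimensional conic direction treated by (b) it is the quoted result. For the HS direction, (2.8) gives

$$g^Td_{k+1}\le-(1-\vartheta_5)\|g\|^2,\qquad\|d_{k+1}\|\le(1+L/\vartheta_1)\|g\|.$$

By (1.1), $d_{k+1}$ is a descent direction and $\|g_{k+1}\|\le(\kappa_2/\kappa_1)p_{k+1}$, which again implies (4.3).

Take $\kappa$ to be the largest of $1$, $\ell_2/\lambda$ and the ratios $\kappa_2/\kappa_1$ of the at most three kinds of direction in Case II. □

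### 4.2. Global convergence

**Theorem 4.5** ([12, Thm. 4.6]). *Under Assumptions 4.1 and 4.2, the iterates of TSCG_Conic satisfy $\sum_k\|g_k\|^2<\infty$. In particular,*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* By Lemmas 4.4 and 3.1, all iterates lie in the initial level set and $C_k\ge\inf f$. The second condition in (3.1) gives

$$(1-\sigma)p_k\le\frac{y_k^Td_k}{\|d_k\|}\le L\|s_k\|.$$

The first condition and Lemma 3.1 then give

$$H(C_k-C_{k+1})\ge C_k-f_{k+1}\ge\delta p_k\|s_k\|\ge\frac{\delta(1-\sigma)}{L}\,p_k^2.$$

Summing over $k$ shows that $\sum_kp_k^2<\infty$.

Given $k$, let $j\le k$ be the last index with $d_j=-g_j$. Then $\|g_j\|=p_j$, and $k-j\le4n$ by the restart rule. Apply (4.3) at the indices $j,\dots,k-1$. With $p_i=0$ for $i<0$, this yields

$$\|g_k\|\le p_j+\kappa\sum_{i=j}^{k-1}(p_i+p_{i+1})\le2\kappa\sum_{i=k-4n}^{k}p_i.$$

By the Cauchy–Schwarz inequality,

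$$\sum_k\|g_k\|^2\le4\kappa^2(4n+1)^2\sum_kp_k^2<\infty.\qquad\square$$

**Remark 4.6.** The periodic restart is part of TSCG_Conic, although the proof in [12] does not use it. Here it replaces the upper bound on $\rho$, at the price of the factor $(4n+1)^2$ in the last estimate. We do not reprove (1.1) for the directions of Case I, since the theorem does not need it.

## 5. Conclusion

(i) Under Assumptions 4.1 and 4.2, the convergence of TSCG_Conic follows from inequality (4.3), Zoutendijk's argument and the restart rule.

(ii) One argument treats both quadratic directions, the three-dimensional conic direction, and every two-dimensional conic direction satisfying (2.2) and (2.6).

(iii) For the three-dimensional conic direction, only (2.2), (2.6) and the determinant test in (2.5) are used. The theorem therefore remains true for any $b$, $\omega$ and $\rho$ meeting these conditions. In particular, the test (2.19) of [12] is not needed for convergence.

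## References

[1] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **26** (1989) 727–739.

[2] Y.H. Dai and C.X. Kou, A Barzilai-Borwein conjugate gradient method. *Sci. China Math.* **59** (2016) 1511–1524.

[3] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[4] W.C. Davidon, Conic approximations and collinear scalings for optimizers. *SIAM J. Numer. Anal.* **17** (1980) 268–281.

[5] M.R. Hestenes and E.L. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **49** (1952) 409–436.

[6] M. Li, H. Liu and Z. Liu, A new subspace minimization conjugate gradient method with nonmonotone line search for unconstrained optimization. *Numer. Algorithms* **79** (2018) 195–219.

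[7] Y. Li, Z. Liu and H. Liu, A subspace minimization conjugate gradient method based on conic model for unconstrained optimization. *Comput. Appl. Math.* **38** (2019).

[8] Z. Liu, Y. Ni, H. Liu and W. Sun, A new subspace minimization conjugate gradient method for unconstrained minimization. Preprint arXiv:2303.13345 (2023).

[9] J. Nocedal and S.J. Wright, Numerical Optimization. Springer, New York (2006).

[10] A. Perry, A modified conjugate gradient algorithm. *Oper. Res.* **26** (1978) 1073–1078.

[11] W. Sun, Y. Li, T. Wang and H. Liu, A new subspace minimization conjugate gradient method based on conic model for large-scale unconstrained optimization. *Comput. Appl. Math.* **41** (2022).

[12] G. Wang, M. Pei, Z. Wei and S. Yao, An alternative three-dimensional subspace method based on conic model for unconstrained optimization. *RAIRO-Oper. Res.* **58** (2024) 775–802.

[13] Y.X. Yuan and J. Stoer, A subspace study on conjugate gradient algorithms. *Z. Angew. Math. Mech.* **75** (1995) 69–77.

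[14] H. Zhang and W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* **14** (2004) 1043–1056.

[15] T. Zhao, H. Liu and Z. Liu, New subspace minimization conjugate gradient methods based on regularization model for unconstrained optimization. Preprint arXiv:2004.01455 (2020).

[16] G. Zoutendijk, Nonlinear programming, computational methods. In: *Integer and Nonlinear Programming*, edited by J. Abadie. North-Holland, Amsterdam (1970) 37–86.
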